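# The Limits of Node Hopping: Superpolynomial Lower Bounds for Constrained Ranking with Three Attention Curves

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recommender systems often rank $n$ items by solving a linear program with $m$ exposure constraints. When every metric uses the same model of user attention, the dual objective has at most $n^{2m}$ vertices, or nodes, and the NodeHopper algorithm of Zhernov et al. minimizes it by moving between them. We show that this polynomial bound does not survive separate attention models. Fix $m\ge2$ and any decreasing analytic attention curves, three of which are linearly independent modulo constants. Examples are the DCG discount, $1/j$ and $1/\sqrt j$. By choosing only the item scores, we reproduce any $m$-parameter assignment problem inside the dual, exactly on a prescribed bounded region and with polynomial overhead. The dual can therefore have $n^{\Omega(m\log n)}$ nodes, and node hopping can need $n^{\Omega(\log n)}$ steps under every pivot rule. For moves between neighboring nodes, this holds from every start outside an arbitrarily small neighborhood of the optimum. With long jumps and exact line search, it holds from a worst-case start. If the attention vectors may be chosen and need not order the positions alike, one constraint suffices for $n^{\Omega(\log n)}$ nodes.

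## KEYWORDS

ranking, parametric assignment, pivot rules, lower bounds

## 1 INTRODUCTION

A ranked list is usually judged by several metrics at once, such as clicks, purchases and the exposure given to new content. A standard approach maximizes one metric over distributions on rankings and constrains the others [14]. Each metric is a sum of item scores, discounted by the attention that each position receives.

Zhernov et al. [15] obtain a fast solver for this problem by requiring all metrics to use the same discount. Evaluating the dual objective is then a sort, and its nodes are determined by ties between pairs of items. There are at most $n^{2m}$ nodes. For a fixed number of constraints, their NodeHopper thus finishes in polynomially many steps, however it chooses among improving moves.

Different metrics need not decay at the same rate down a page, so it is natural to ask whether the restriction can be removed. Each evaluation of the dual becomes an assignment problem. Its cost matrix, however, has rank at most $m+1$, and the position factors are a few fixed, smooth, decreasing curves. One might expect this structure to keep the number of hops polynomial.

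We show that it does not. Three independent curves give the dual the worst-case complexity of arbitrary cost matrices, up to a polynomial change in $n$.

### 1.1 Contributions

We prove the following results.

1. **Universality.** Fix $m\ge2$ and decreasing analytic attention curves, three of them independent (Assumption 1). Every $r\times r$ assignment problem with $m$ parameters appears exactly, on any prescribed compact set, in the dual of a ranking problem with $O(r^6)$ items (Theorem 3.4). The attention curves are given, and only the items are constructed.
2. **Lower bounds for every pivot rule.** Under the same assumption, the dual can have $n^{\Omega(m\log n)}$ nodes. Its optimum can be $n^{\Omega(\log n)}$ neighbor moves away from every node outside a tiny cube. On another instance, a run of that length is forced from one start, even with long jumps and exact line search (Theorem 3.5).
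3. **Two attention vectors.** With constructed attention vectors that are not required to be monotone, one constraint gives $n^{\Omega(\log n)}$ nodes (Theorem 4.1). With two constraints, two constructed decreasing vectors that are arbitrarily close give $n^{\Omega(\log n)}$ linear pieces (Corollary 4.2).

These are asymptotic worst-case statements about exact optimization with real item scores. The linear program itself remains solvable in polynomial time by other methods.

### 1.2 Related work

Earlier results fall into four groups.

**Shared attention:** The bound $n^{2m}$ follows from the node count in [15]. Devanur and Gopi [7] use the $\binom n2$ ties to optimize two objectives with common position weights. Černý, Hladík and Rada [5] walk on the same tie arrangement for rank regression and bound the number of iterations by $O(n^{2m-2})$.

**Unrestricted parametric costs:** Carstensen [4] and Mulmuley and Shah [13] showed that parametric shortest paths can have $n^{\Omega(\log n)}$ breakpoints. Gajjar and Radhakrishnan [10] extended this to planar graphs, and we use their theorem as a black box. The bound carries over to assignment with arbitrary cost matrices [11]. Those matrices have no prescribed low-rank form, so they do not give ranking instances. Lower bounds that hold for every pivot rule are known in other settings, for example for the active-set method [2].

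**Structured assignment costs:** These results are the closest to ours. Colini-Baldeschi et al. [6, Lemma 3.5] encode a non-parametric assignment problem by monotone discount curves, using $n$ curves chosen by the reduction. We need three curves, fixed in advance, and we preserve the dependence on the parameters. Bhattacharjee, Campbell and Shome [3] prove that the optimal least-squares matching of two generic planar point sets changes at most $n(n-1)$ times under rotation. They note that diagonal scalings can exceed this bound, with 16 matchings in place of 12 for $n=4$. Theorem 4.1 shows that no polynomial bound holds for diagonal scalings.

**Geometric tools:** We certify assignments by prices on positions, as in the power-diagram method [1]. Our use of two short arcs of a curve adapts the classical example of points on two skew lines, whose Delaunay triangulation contains a complete bipartite graph (see [8] for related examples). Theorem 4.1 uses circle packings [12] and the empty-disk condition of Gabriel and Sokal [9]. The main new step is to make all the intended rankings have exactly the same value in every metric.

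## 2 FORMULATION OF RANKING WITH SEPARATE ATTENTION MODELS

### 2.1 Problem description

We place $n$ items in $n$ positions, subject to $m$ constraints.

**Attention scores:** Metric $k\in\{0,\dots,m\}$ has an attention vector $a^k\in\mathbb R^n$. The *profile* of position $j$ is $q_j=(a^0_j,\dots,a^m_j)$.

**Metrics:** The primary metric has item scores $c\in\mathbb R^n$. Constraint $k$ has item scores $M_k$, the $k$-th row of $M\in\mathbb R^{m\times n}$, and threshold $\theta_k$. We identify item $i$ with the vector $p_i=(c_i,M_{1i},\dots,M_{mi})$.

**Notation:** We write $p\cdot q$ for the inner product, $p\circ q$ for the coordinatewise product and $\mathbf 1$ for an all-ones vector. All norms are maximum norms unless stated otherwise. A ranking $\pi$ puts item $i$ in position $\pi(i)$. Its *value vector*
$$V(\pi)=\sum_i p_i\circ q_{\pi(i)}\in\mathbb R^{m+1}$$
lists the values of all metrics.

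*2.1.1 Mathematical formulation.* The constrained ranking problem is
$$\max_P\ c^\top Pa^0\quad\text{subject to}\quad M_kPa^k=\theta_k\ \ (1\le k\le m),\qquad P\text{ doubly stochastic}.\tag{1}$$

*2.1.2 Comparison to [15].* The equality-constrained problem of [15] is the case $a^0=\dots=a^m$. The NodeHopper is defined only for that case. Section 3.2 extends its nodes and moves to (1). In our lower bounds on hops the optimal multipliers are positive, so the optimum is unchanged if the equalities are replaced by $\ge$.

## 3 LOWER BOUNDS FOR NODE HOPPING

### 3.1 Dual problem

For $\lambda\in\mathbb R^m$, put $\hat\lambda=(1,\lambda)$. The Lagrangian dual of (1) minimizes
$$L(\lambda)=F(\lambda)-\theta\cdot\lambda,\qquad F(\lambda)=\max_\pi\ \hat\lambda\cdot V(\pi).\tag{2}$$
This function is convex and piecewise linear. By linear programming duality, it is bounded below exactly when (1) is feasible.

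Adding a constant to all entries of $a^k$ shifts every $V(\pi)$ by the same vector, so it changes $F$ by an affine function. A positive rescaling of $a^k$ can be undone by rescaling the corresponding item scores. We use both normalizations freely.

### 3.2 Lower bounds: Theoretical foundations

**Definition 3.1. Node and edge:** The nodes and edges of a convex piecewise linear function are the projections to $\mathbb R^m$ of the zero- and one-dimensional faces of its epigraph. Equivalently, a node is a point whose subdifferential has nonempty interior. Two nodes are *neighbors* if an edge joins them.

For a shared, strictly decreasing attention vector, the linear pieces of $L$ are the cells of the tie arrangement. The definition then gives the nodes and neighbors of [15].

**Definition 3.2. Hop:** A hop leaves a node along the ray spanned by an incident edge and ends at a point of strictly smaller $L$. That point must be a node or a minimizer of $L$ on the ray.

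This includes the neighbor moves of [15, Algorithm 1], the longer jumps of [15, Section 3.3.3], and exact line search along an edge direction. A *pivot rule* is any method of choosing hops, with no limit on its running time.

**Definition 3.3. Simulation:** An *assignment function of order $r$* is a function
$$G(\mu)=\max_{\sigma\in S_r}\sum_{s=1}^r w_{s\sigma(s)}(\mu),$$
where each $w_{st}:\mathbb R^m\to\mathbb R$ is affine. A ranking instance *simulates* a function $G$ on a set $\Omega$ at scale $\delta>0$ if there are $\varepsilon>0$ and an affine function $\ell$ such that
$$F(\mathbf 1+\delta\mu)=\ell(\mu)+\varepsilon G(\mu)\qquad\text{for all }\mu\in\Omega.$$

An *attention family* specifies $a^0,\dots,a^m$ for each $n$. We consider families that sample a smooth curve over a constant fraction of the list.

**ASSUMPTION 1.** *Every $a^k$ is strictly decreasing. There are an open interval $I\subset(0,1)$ and $C^2$ curves $\gamma^{(n)}:I\to\mathbb R^{m+1}$ with the following properties.*

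1. *After a positive rescaling and a shift of each $a^k$, which may depend on $n$, we have $q_j=\gamma^{(n)}(j/n)$ whenever $j/n\in I$.*
2. *The curves $\gamma^{(n)}$ and their first two derivatives converge uniformly to those of a real-analytic curve $\gamma$, with $\gamma_k'<0$ for all $k$.*
3. *Some three of the functions $\gamma_0',\dots,\gamma_m'$ are linearly independent.*

Section 4.1 verifies the assumption for common attention models.

**THEOREM 3.4.** *Fix $m\ge2$ and a family satisfying Assumption 1. There is a constant $C$ such that the following holds for all $r\ge2$ and $n\ge Cr^6$. For every assignment function $G$ of order $r$, every compact $\Omega\subset\mathbb R^m$ and every sufficiently small $\delta>0$, some choice of $c$ and $M$ simulates $G$ on $\Omega$ at scale $\delta$.*

PROOF. Given in Section 3.4. ∎

**THEOREM 3.5.** *There is an absolute constant $c_0>0$ with the following property. Fix $m\ge2$ and a family satisfying Assumption 1. For all sufficiently large $n$ and every $\rho\in(0,1)$, each statement below holds for some feasible instance of (1).*

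*(a) The unique minimizer of $L$ is the node $\mathbf 1$. Some node is at least $n^{c_0\log n}$ neighbor moves away from it, and so is every node $\lambda$ with $\|\lambda-\mathbf 1\|\ge\rho$. This holds even if moves may increase $L$.*

*(b) There is a starting node from which every pivot rule needs at least $n^{c_0\log n}$ hops to reach the minimum.*

*(c) The function $L$ has at least $n^{c_0m\log n}$ nodes.*

PROOF. Given in Section 3.5. ∎

*3.2.1 Connection to general parametric optimization.* Let $\mathcal A_m(r)$ be the largest number of nodes of an assignment function of order $r$. Let $\mathcal N(n)$ be the largest number of nodes of $L$ for a fixed family satisfying Assumption 1. The function $F$ is itself an assignment function. Applying Theorem 3.4 with all nodes of $G$ in the interior of $\Omega$ therefore gives, for large $n$,
$$\mathcal A_m\big(\lfloor(n/C)^{1/6}\rfloor\big)\le\mathcal N(n)\le\mathcal A_m(n).$$
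Any stronger lower bound for unrestricted parametric assignment thus transfers to every such family.

The nodes also have a meaning that does not depend on the algorithm. For $\theta\in\partial F(\lambda)$, the optimal value of (1) is $F(\lambda)-\theta\cdot\lambda$. Each node thus gives a different linear piece of the trade-off between the objective and the thresholds. By part (c), listing these pieces can require output of size $n^{\Omega(m\log n)}$.

### 3.3 Lower bounds: Building blocks

Give each position a price $u_j\in\mathbb R$. Position $j$ is *admissible* for item $p$ if it maximizes the surplus $p\cdot q_j-u_j$. A ranking is admissible if every item receives an admissible position. We have
$$\mathbf 1\cdot V(\pi)=\sum_i\big(p_i\cdot q_{\pi(i)}-u_{\pi(i)}\big)+\sum_ju_j.\tag{3}$$
So if an admissible ranking exists, the admissible rankings are exactly the maximizers in (2) at $\lambda=\mathbf 1$.

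**Definition 3.6. Frame and switch:** A *frame* consists of equally many items and priced positions such that admissible rankings exist and all have the same value vector. A *switch* is an item whose admissible positions have exactly two distinct profiles, $q^{\rm on}$ and $q^{\rm off}$, which differ in every coordinate. It is *on* in a ranking that gives it the profile $q^{\rm on}$.

The admissible rankings of a frame tie for every $\lambda$. Small changes to the switches then decide between them.

**LEMMA 3.7 (Tuning).** *Take a frame, a set $S$ of switches, and affine functions $w_i$ for $i\in S$. Let*
$$G(\mu)=\max_{\pi\ \rm admissible}\ \sum_{i\in S\text{ on in }\pi}w_i(\mu).$$
*For every compact $\Omega$ and every sufficiently small $\delta>0$, the switches can be perturbed so that the instance simulates $G$ on $\Omega$ at scale $\delta$.*

PROOF. By (3) and finiteness, there is $\rho_1>0$ with the following property. If $\|\lambda-\mathbf 1\|\le\rho_1$ and each item moves by at most $\rho_1$, then every maximizer in (2) is admissible for the original frame. Take any $\delta>0$ with $\delta\Omega\subset[-\rho_1,\rho_1]^m$.

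Write $w_i((\lambda-\mathbf 1)/\delta)=\hat\lambda\cdot g_i$. Coordinatewise division gives a vector $d_i$ with $d_i\circ(q_i^{\rm on}-q_i^{\rm off})=g_i$. Replace $p_i$ by $p_i+\varepsilon d_i$, where $\varepsilon>0$ and $\varepsilon\|d_i\|\le\rho_1$ for all $i\in S$. If $V_0$ is the common value vector of the frame, an admissible ranking now has value vector
$$V_0+\varepsilon\sum_{i\in S}d_i\circ q_i^{\rm off}+\varepsilon\sum_{i\in S\text{ on}}g_i .$$
The first two terms do not depend on the ranking. Take the inner product with $\hat\lambda$ and maximize. ∎

**LEMMA 3.8 (Padding).** *Suppose a frame uses a set $J$ of positions. Suppose the other positions have pairwise distinct profiles, none of them in $\operatorname{conv}\{q_j:j\in J\}$. Then the frame extends to all positions. The old items keep their admissible positions, and each new item has a single admissible position of its own.*

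PROOF. While some position outside $J$ remains, the convex hull of the remaining profiles has a vertex outside $\operatorname{conv}\{q_j:j\in J\}$. Remove that position and repeat. Then restore the removed positions in reverse order. Each restored profile $q$ lies outside the hull of those already present, so some vector $y$ satisfies $y\cdot q>y\cdot q_j$ for all of them.

Give the new position a price so high that no existing item finds it admissible. Then add the item $\Lambda y$, with $\Lambda$ so large that only the new position is admissible for it. This adds the same vector to the value of every admissible ranking. ∎

### 3.4 Proof of Theorem 3.4

We build a frame whose admissible rankings correspond to the permutations in $S_r$. Constants in $O(\cdot)$ depend only on the attention family, and $n$ is assumed large.

**Choosing two windows of positions:** Select three coordinates as in Assumption 1(3), and take determinants in these coordinates. Linearly independent analytic functions have a Wronskian that is not identically zero. Hence $W=\det(\gamma',\gamma'',\gamma''')$ is nonzero at some $\tau_A\in I$.

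Choose a linear map to $\mathbb R^2$ that sends $\gamma'(\tau_A)$ to $(1,0)$ and $\gamma''(\tau_A)$ to $(0,1)$. Let $(X,Y)$ be the image of $\gamma^{(n)}$. On a fixed small closed interval $I'\subset I$ around $\tau_A$, and for large $n$, we have $X'>0$ and $X'Y''-X''Y'>0$. The image is therefore the graph of a strictly convex function. So no profile $q_j$ with $j/n\in I'$ lies in the hull of the other such profiles. A profile with $j/n\notin I'$ is also outside their hull, because $a^0$ is strictly decreasing. Thus Lemma 3.8 applies to every frame whose positions satisfy $j/n\in I'$.

Taylor expansion gives
$$\det\big(\gamma(\tau_A+d)-\gamma(\tau_A),\ \gamma'(\tau_A),\ \gamma'(\tau_A+d)\big)=-\tfrac1{12}W(\tau_A)\,d^4+O(d^5).$$
Fix $\tau_B>\tau_A$ in the interior of $I'$ such that the determinant is nonzero for $d=\tau_B-\tau_A$. Put $j_A=\lfloor n\tau_A\rfloor$ and $j_B=\lfloor n\tau_B\rfloor$, and shift the profiles so that $q_{j_A}=0$. Define
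$$D=q_{j_B},\qquad v_A=(\gamma^{(n)})'(j_A/n),\qquad v_B=(\gamma^{(n)})'(j_B/n).$$
These vectors converge to three independent vectors. There are therefore bounded vectors $z_A,z_B,z_D$ dual to $v_A,v_B,D$: each has inner product $1$ with its partner and $0$ with the other two. Since every $\gamma_k$ is strictly decreasing, all coordinates of $D$ are bounded away from zero.

Let $K$ be a window length, to be chosen later. Put $h=1/n$ and $\kappa=hK^2$, and require $\kappa$ to be smaller than a suitable constant. The windows consist of the positions with profiles
$$A_x=q_{j_A+x},\qquad B_y=q_{j_B+y},\qquad 1\le x,y\le K.$$
They are disjoint and lie within $I'$. The bounds on the first two derivatives give
$$A_x=O(hK),\qquad B_y=D+O(hK),\tag{4}$$
$$A_{x+1}-A_x=h\big(v_A+O(hK)\big),\qquad B_{y+1}-B_y=h\big(v_B+O(hK)\big).\tag{5}$$
Give $A_x$ the price $hx^2/2$ and $B_y$ the price $hy^2/2$.

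**Constructing items with prescribed admissible positions:** We claim that, for a constant $\rho_0>0$, the following items exist for all $x,y\in\{1,\dots,K\}$. Admissibility here refers to the $2K$ window positions.

- *Type I.* An item $p=xz_A+yz_B+O(\kappa)$ whose admissible positions are exactly $A_x$ and $B_y$. The same two positions are admissible for $p+\Delta$ whenever $\|\Delta\|\le\rho_0$ and $\Delta\cdot(A_x-B_y)=0$.
- *Type II,* for $y<K$. An item $p=xz_A+(y+\frac12)z_B+O(\kappa)$ whose admissible positions are exactly $A_x$, $B_y$ and $B_{y+1}$.

For an item $p$ of norm $O(K)$, equation (5) shows that the surplus at $A_{x'+1}$ minus the surplus at $A_{x'}$ equals
$$h\big(p\cdot v_A-x'-\tfrac12+O(\kappa)\big).\tag{6}$$
The same formula holds in the second window, with $v_B$ in place of $v_A$.

For type I, set $p=xz_A+yz_B+\zeta z_D$. By (4), equal surplus at $A_x$ and $B_y$ is an equation of the form $(1+O(hK))\zeta=O(\kappa)$. Its solution has $\zeta=O(\kappa)$. We have $p\cdot v_A=x$ and $p\cdot v_B=y$. Hence (6) is positive for $x'<x$ and negative for $x'\ge x$, and likewise in the second window. So $A_x$ and $B_y$ are the unique best positions in their windows. Adding $\Delta$ preserves their tie and changes the bracket in (6) by $O(\rho_0)$. The signs persist when $\rho_0$ is small.

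For type II, set $p=xz_A+(y+\frac12+\upsilon)z_B+\zeta z_D$. We need a tie between $A_x$ and $B_y$ and a tie between $B_y$ and $B_{y+1}$. After the second equation is divided by $h$, they read
$$(1+O(hK))\,\zeta+O(hK)\,\upsilon=O(\kappa),\qquad O(hK)\,\zeta+(1+O(hK))\,\upsilon=O(\kappa).$$
The solution has $\zeta,\upsilon=O(\kappa)$, and (6) excludes every other position. This proves the claim.

**Encoding permutations:** Let $R\ge2$ be even and set $K=r^2R$. Allocate distinct window positions, and items of types I and II, as follows.

- Row $s\in\{1,\dots,r\}$ has one position $A_{x_s}$.
- Column $t\in\{1,\dots,r\}$ has a block of $r-1$ consecutive positions $B_{y_t+1},\dots,B_{y_t+r-1}$.
- Each pair $(s,t)$ has a *wire* $j_0,j_1,\dots,j_R$. Here $j_0$ is the position of row $s$. The others are new positions, lying in the second window for odd indices and in the first for even indices. Write $A_{x_{st}}$ for the last one. The wire has $R$ items of type I, and its item $l$ has admissible positions $j_{l-1}$ and $j_l$.
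- Each pair $(s,t)$ also has a *selector* item. Its admissible positions are $A_{x_{st}}$, then $B_{y_t+s-1}$ if $s>1$, and $B_{y_t+s}$ if $s<r$. It has the form $x_{st}z_A+y_{st}z_B+O(\kappa)$, with $|y_{st}-y_t|\le r$.

This uses $r^2R+r^2$ items and equally many positions, at most $K$ in each window. For now we discard all other positions.

In an admissible ranking, the block of column $t$ can be filled only by that column's selectors. So exactly one of them, say $(s,t)$, sits at the end of its wire, and the others are forced to fill the block in order. In wire $(s,t)$, each item $l$ is pushed to $j_{l-1}$, and we call the wire *on*. In every other wire of the column, $j_R$ must be filled by item $R$, then $j_{R-1}$ by item $R-1$, and so on. We call these wires *off*.

Each row position is filled exactly once, so the wires that are on form a permutation $\sigma$. Conversely, each $\sigma\in S_r$ gives one admissible ranking $\pi_\sigma$.

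**Estimating the value vectors:** Let $V_*$ be the total contribution of the wire items when all wires are off. Let $g_{st}$ be the sum of two vectors:

- the change in the contribution of wire $(s,t)$ when it turns on;
- the contribution of all selectors of column $t$ when selector $(s,t)$ is at the end of its wire.

Then
$$V(\pi_\sigma)=V_*+\sum_s g_{s\sigma(s)}.\tag{7}$$

Put $\xi_A=z_A\circ D$ and $\xi_B=z_B\circ D$. By (4), an item $xz_A+yz_B+O(\kappa)$ contributes $O(\kappa)$ in the first window and $x\xi_A+y\xi_B+O(\kappa)$ in the second.

Consider three successive wire positions $A_x,B_y,A_{x'}$ and the two items between them. When the wire is off, the first item is at $B_y$. When it is on, the second is. The terms $y\xi_B$ cancel, so the change is $(x'-x)\xi_A+O(\kappa)$. Along the whole wire, these changes telescope to
$$(x_{st}-x_s)\xi_A+O(R\kappa).$$
The selectors contribute
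$$\sum_{s'\ne s}(x_{s't}\xi_A+y_{s't}\xi_B)+O(r\kappa)=U_t-x_{st}\xi_A+O(r),$$
where $U_t=\sum_{s'}(x_{s't}\xi_A+y_{s't}\xi_B)-y_t\xi_B$ depends only on $t$. When the two expressions are added, the terms $x_{st}\xi_A$ cancel:
$$g_{st}=U_t-x_s\xi_A+O(r+R\kappa).$$
Consequently
$$e_{st}:=g_{st}-g_{s1}-g_{1t}+g_{11}=O(r+R\kappa).\tag{8}$$

We also have $\mathbf 1\cdot e_{st}=0$. Indeed, $e_{st}=0$ if $s=1$ or $t=1$. Otherwise, (7) shows that $e_{st}$ is the difference of the value vectors of two admissible rankings, and (3) applies.

**Removing the error exactly:** We spread $e_{st}$ over its wire. To item $l$ of wire $(s,t)$, add the vector $\Delta$ defined by
$$\Delta\circ(q_{j_{l-1}}-q_{j_l})=-e_{st}/R.$$
The difference of profiles is $\pm D+O(hK)$, so its coordinates are bounded away from zero. By (8), $\|\Delta\|=O(r/R+\kappa)$. Summing the coordinates of the defining equation gives $\Delta\cdot(q_{j_{l-1}}-q_{j_l})=0$.

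Take $R=C_1r$ for a large even constant $C_1$. Then $\kappa=C_1^2r^6/n$, which is as small as required when $n\ge Cr^6$ for a large $C$. With these choices $\|\Delta\|\le\rho_0$, so no admissible position changes.

The correction replaces each $g_{st}$ by
$$g_{st}-e_{st}=g_{s1}+g_{1t}-g_{11}.$$
The sum of these vectors along a permutation does not depend on the permutation. By (7), with the updated $V_*$, we now have a frame.

**Completing the simulation:** Extend the frame to all $n$ positions by Lemma 3.8. The first item of wire $(s,t)$ is a switch, with the row position as its on state. It is on exactly when $\sigma(s)=t$. Give it the function $w_{st}$ and apply Lemma 3.7. ∎

### 3.5 Proof of Theorem 3.5

A *path function* is the maximum weight of a source-to-sink path in a simple directed acyclic graph with affine arc weights. We use the following published result. We have negated the weights and counted arcs as well as vertices, which affects only the constant.

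**THEOREM 3.9 (Gajjar and Radhakrishnan [10, Theorem 1]).** *There is $c_1>0$ such that, for all large $N$, some path function $f$ of one variable, on a planar graph with at most $N$ vertices and $N$ arcs, has at least $N^{c_1\log N}$ breakpoints.*

**Simulating path functions:** We recall the standard reduction to assignment. Index the rows by the vertices other than the sink, and the columns by the vertices other than the source. Give entry $(u,v)$ the weight of arc $(u,v)$ if it exists, weight $0$ if $u=v$, and weight $-\Lambda$ otherwise. Because the graph is acyclic, the assignments that avoid the entries $-\Lambda$ correspond to source-to-sink paths. For large $\Lambda$, the assignment function agrees with the path function on a given compact set.

Take $N=\lfloor n^{1/7}\rfloor$. For large $n$, Theorem 3.4 then simulates every path function with $O(mN)$ vertices. Sums and maxima of path functions are path functions, by series and parallel composition. All functions simulated below have this size.

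Let $f$ have breakpoints $\beta_1<\dots<\beta_T$ and successive slopes $b_0<\dots<b_T$. By translating the argument and adding a linear function, assume $\beta_1>0$ and $b_0>0$. With $c_0=c_1/50$, we have $T-1\ge n^{c_0\log n}$ for large $n$. We always take $\delta$ so small that $\delta\Omega\subset(-\rho,\rho)^m$.

**Proof of (a):** Since $f$ is increasing,
$$G(\mu)=f(\|\mu\|)=\max_{k}\max\{f(\mu_k),f(-\mu_k)\}$$
is a path function. Simulate it on $\Omega=\{\|\mu\|\le\beta_T+1\}$. Choose $\theta$ to cancel the linear part of $\ell$, so that $L(\mathbf 1+\delta\mu)=\text{const}+\varepsilon G(\mu)$ on $\Omega$. The origin is a node and the unique minimizer of $G$. By convexity, $\mathbf 1$ is the unique global minimizer of $L$, and the instance is feasible.

Suppose a segment runs from $\|\mu\|<\beta_s$ to $\|\mu\|>\beta_s$. The norm is convex along the segment, so at the crossing point its one-sided derivatives satisfy $0<d_-\le d_+$. The one-sided derivatives of $G$ there are $b_{s-1}d_-<b_sd_+$. Thus $G$ is not affine on the segment.

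Since $L$ is affine on each edge, no edge has points strictly on both sides of the surface $\|\mu\|=\beta_s$. A walk between neighbors that starts at $\|\mu\|\ge\beta_T$ and ends at the origin must therefore visit a node on each of the $T$ surfaces. It makes at least $T$ moves.

This applies to every node with $\|\lambda-\mathbf 1\|\ge\rho$. It also applies to $\mu=\beta_T\mathbf 1$. That point is a node, because its subdifferential contains $b_{T-1}$ and $b_T$ times each unit coordinate vector.

**Proof of (b):** Choose $b^*\in(b_{T-1},b_T)$. Then choose $\omega\in(0,1)$ such that
$$\omega(b^*-b_s)<b_{s+1}-b_s\qquad(1\le s<T).\tag{9}$$
Define
$$\Phi(\mu)=\max\{f(\mu_1)-\mu_2,\,0\}+\omega(\mu_2-b^*\mu_1)+\sum_{k\ge3}|\mu_k|.$$
This is a path function. With $d=\mu_2-f(\mu_1)$, it can be written as
$$\Phi(\mu)=\omega\big(f(\mu_1)-b^*\mu_1\big)+\max\{\omega d,\,-(1-\omega)d\}+\sum_{k\ge3}|\mu_k|.\tag{10}$$

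In the first two coordinates, the linear pieces are the region above the graph of $f$ and the vertical strips below it. So the nodes are exactly
$$\nu_s=(\beta_s,f(\beta_s),0,\dots,0),\qquad 1\le s\le T.$$
By (10), the sublevel sets are compact and $\nu_T$ is the unique minimizer.

The edges at $\nu_s$ go left and right along the graph of $f$, down in $\mu_2$, and both ways in each coordinate $k\ge3$. For $s<T$, equation (10) shows that $\Phi$ increases along all of them except the right edge. By convexity, it keeps increasing along the corresponding rays.

The right ray has direction $(1,b_s,0,\dots,0)$. It reaches $\nu_{s+1}$ and then stays strictly below the graph, so it meets no further node. Along it, the slope of $\Phi$ is $\omega(b_s-b^*)<0$ before $\nu_{s+1}$. Just after $\nu_{s+1}$, the slope is $b_{s+1}-b_s+\omega(b_s-b^*)$, which is positive by (9). Hence $\nu_{s+1}$ is also the unique minimizer on the ray. The only hop from $\nu_s$ goes to $\nu_{s+1}$.

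Simulate $\Phi$ on a cube $\Omega$ whose interior contains $\{\Phi\le\Phi(\nu_1)\}$. Choose $\theta$ so that $L(\mathbf 1+\delta\mu)=\text{const}+\varepsilon\Phi(\mu)$ on $\Omega$. On the boundary of $\mathbf 1+\delta\Omega$, the function $L$ exceeds its value at $\mathbf 1+\delta\nu_1$. By convexity it also does so outside the cube. The instance is therefore feasible, and a run from this node never leaves the interior of the cube. The run is forced and has $T-1$ hops.

**Proof of (c):** The path function $\sum_{k=1}^mf(\mu_k)$ has $T^m$ nodes. Simulate it on a cube that contains them in its interior. The nodes do not depend on $\theta$, so we may take the thresholds attained by any one ranking. ∎

## 4 EXAMPLES

We first check Assumption 1 for standard models. We then consider attention vectors that are chosen as part of the construction.

### 4.1 Description of attention models

Take $I=(\frac12,1)$.

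| Model | Attention at position $j$ | Limit curve |
|---|---|---|
| DCG | $1/\log_2(j+1)$ | $-\ln\tau$ |
| Power law, $\eta>0$ | $j^{-\eta}$ | $\tau^{-\eta}$ |
| Linear | $1-j/(n+1)$ | $-\tau$ |
| Exponential, $\phi>0$ | $e^{-j/(\phi n)}$ | $e^{-\tau/\phi}$ |

In the last three rows, a rescaling and a shift give exact samples of the limit curve. For DCG, let $Z=\ln(n\tau+1)$ and use the function $(\ln n)^2/Z-\ln n$. It converges uniformly to $-\ln\tau$. Its first two derivatives are
$$-\frac{(\ln n/Z)^2}{\tau+1/n}\qquad\text{and}\qquad\frac{(\ln n/Z)^2(1+2/Z)}{(\tau+1/n)^2},$$
which converge uniformly to $-1/\tau$ and $1/\tau^2$.

The derivatives of distinct limit curves in the table extend analytically to $(0,\infty)$ and have different orders of decay at infinity. They are therefore linearly independent. So Assumption 1 holds whenever all metrics use models from the table and at least three different curves occur. Three power laws with distinct fixed exponents qualify, however close the exponents are.

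The assumption does not cover attention that vanishes after the first few positions, or exponential decay at a rate independent of $n$.

### 4.2 Impact of the number of constraints and the attention profile

**Impact of the number of constraints:** If the attention vectors may be constructed, one constraint is enough.

**THEOREM 4.1.** *For all large $n$, there is an instance with $m=1$ whose dual has $n^{\Omega(\log n)}$ nodes in $(\frac12,\frac32)$. Its two attention vectors are part of the construction and are not required to order the positions alike.*

PROOF. Given in Appendix A. ∎

Thus parametric assignment is superpolynomial even for costs $c_ia_j+\lambda M_ib_j$, where both matrices have rank one. The maximizing permutation also minimizes the sum of squared Euclidean distances between the points $(c_i,\lambda M_i)$ and their partners $(a_j,b_j)$. Stretching one planar point set along an axis can therefore change its optimal matching to another $n^{\Omega(\log n)}$ times. Under rotation the bound is $n(n-1)$ [3].

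**Impact of a small difference in attention:** With two constraints and exactly shared attention, the dual has $O(n^4)$ linear pieces. Approximate sharing gives no such guarantee.

**COROLLARY 4.2.** *For all large $n$ and every $\epsilon>0$, there are strictly decreasing vectors $a,b$ with $\|a-b\|\le\epsilon$ and an instance with $m=2$, $a^0=a^1=a$ and $a^2=b$ whose dual has $n^{\Omega(\log n)}$ linear pieces. The implied constant does not depend on $\epsilon$.*

PROOF. Given in Appendix B. ∎

## 5 CONCLUSION

Shared attention makes the dual cheap to evaluate, and it also keeps the number of nodes polynomial for fixed $m$. We have shown that the second benefit is lost with any three independent, decreasing analytic attention curves. The dual then contains arbitrary parametric assignment problems, and no pivot rule gives a polynomial bound on the number of hops. An exact solver with a polynomial worst-case guarantee must therefore use steps other than these hops. We do not know whether two analytic curves can force superpolynomially many nodes for a fixed $m\ge2$.

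## Appendices

### A PROOF OF THEOREM 4.1

Take the planar graph of Theorem 3.9 with $N=\lfloor(n-1)/2\rfloor$. Delete all vertices and arcs that lie on no source-to-sink path.

**Placing the positions:** By Koebe's theorem [12], the vertices of a simple planar graph can be represented by disks with disjoint interiors, so that adjacent vertices have tangent disks. Call the centers and the tangency points of the arcs *sites*. Subdivide each arc at its tangency point, giving the first half the original weight and the second half weight zero. This produces an acyclic graph $H$ on the sites, with the same path function $f$. Rotate the drawing so that no arc of $H$ is parallel to an axis.

Each arc of $H$ is a radius of a disk of the packing. The closed disk having this arc as a diameter lies in the interior of that disk, except at the tangency point. The only site in that interior is the center. So the two ends of the arc are exactly the sites nearest to its midpoint in Euclidean distance.

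At each site $z$, create $\operatorname{indeg}_H(z)$ positions with profile $z$. At the source, create one position. Every site now has at least one position. Give a position with profile $q$ the price $q\cdot q/2$. The admissible positions of an item $p$ are then those nearest to $p$ in Euclidean distance.

**Placing the items:** For each arc $(z,z')$, create the item $(z+z')/2$. It is a switch, which we call on at the tail $z$ and off at the head $z'$. Add one item located at the sink, which is admissible only there. The numbers of items and positions are equal, and at most $2N+1$.

Let $S$ be the set of arcs whose items are on. Every site receives the correct number of items exactly when $\operatorname{outdeg}_S-\operatorname{indeg}_S$ is $1$ at the source, $-1$ at the sink and $0$ elsewhere. Since $H$ is acyclic, this says that $S$ is a source-to-sink path.

**Checking the frame condition:** For $p=(z+z')/2$ and either choice $q\in\{z,z'\}$,
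$$p\circ q=\tfrac12\,q\circ q+\tfrac12\,z\circ z'.$$
The identity also covers the item at the sink, with $z=z'$. Sum it over an admissible ranking. The first terms run once over all positions, and the second terms depend only on the items. So all admissible rankings have the same value vector.

Pad the frame to $n$ positions by Lemma 3.8, using new distinct profiles outside its convex hull. Lemma 3.7 simulates $f$ on an interval containing all its breakpoints in the interior. For small $\delta$, the resulting nodes lie in $(\frac12,\frac32)$. ∎

### B PROOF OF COROLLARY 4.2

Take the instance of Theorem 4.1, with objective attention $a$, constraint attention $y$ and constraint scores $M$. Choose one value of $\lambda$ in the interior of each linear piece of $F$. At such a value, all maximizing rankings have the slope of that piece. After a sufficiently small perturbation of $a$, the maximizers there are among the old ones, and their slopes are unchanged. So the number of pieces does not decrease. We may therefore assume that $a$ has distinct entries, and we order the positions so that it is strictly decreasing.

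Put $b=a+\alpha y$, with $\alpha>0$ so small that $b$ is strictly decreasing and $\|a-b\|\le\epsilon$. Give the first constraint scores $-M/\alpha$ and attention $a$. Give the second scores $M/\alpha$ and attention $b$. On the line $\lambda_1=\lambda_2=\lambda$, the cost of item $i$ in position $j$ is
$$c_ia_j+\lambda M_i(b_j-a_j)/\alpha=c_ia_j+\lambda M_iy_j.$$
The new function $F$ thus restricts to the old one on this line, and so has at least as many linear pieces. ∎
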